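# The noise margin of a quantum learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise can create a quantum advantage in learning, as it does for parity functions. That advantage needs only a change of measurement basis. We ask how much more noise a quantum learner can tolerate once its competitor may also change bases. Let every qubit of every quantum example be depolarized, shrinking Bloch vectors by a factor $\lambda$, the visibility. For $\lambda\le0.434$, we show that any quantum learner can be replaced by random single-qubit Pauli measurements at an explicit visibility $\mu_+(\lambda)=\sqrt3\,\lambda\,(1+O(\lambda^2))$. The number of examples is unchanged and the expected error grows at most fourfold, although the post-processing may be inefficient. The factor $\sqrt3$ is optimal. For any fixed $\mu<\min(1,\sqrt3\lambda)$, some class of quadratic functions is learnable from $O(n)$ examples at visibility $\lambda$, yet requires $2^{\Omega(n)}$ examples at visibility $\mu$ if they are measured one at a time. Against learners who must also use single-qubit measurements, the same margin is achieved in polynomial time from two examples. Both classes are classically easy without noise.

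## I. Introduction

Cross, Smith and Smolin [1] found a learning problem in which noise causes a quantum advantage. Parity functions are easy to learn from noiseless examples, classical or quantum. When each qubit of a quantum example [2] is depolarized at a constant rate $0<\eta<1/2$, a quantum learner needs only $O(\log n)$ examples, while a learner who measures in the computational basis faces Learning Parity with Noise. This is the widest conceivable margin: one learner appears to tolerate no noise, and the other tolerates anything short of total depolarization.

The successful learner, however, just measures every qubit in the Hadamard basis. It is natural to seek a stronger example, with the same margin over competitors who measure in any bases they like. Here we determine how far the margin can be pushed, exactly to leading order at strong noise.

Write $\lambda=1-2\eta$ for the visibility. Joint measurements on several copies can save exponentially many noiseless samples [3], but standard examples fail under local noise [4]. Li, Ye and Deng [5] recently obtained separations that survive below a constant noise threshold, by hiding a linear code in unknown Pauli bases. Noisy data hiding has also been studied [6,7]. In the other direction, depolarization breaks entanglement when $\lambda\le1/3$, and such noise lets a learner without quantum memory imitate one who has it [8,9]. This shows that single-qubit measurements at visibility $3\lambda$ are as good as any measurement at visibility $\lambda$. To our knowledge, 3 was the best general factor known.

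We show that the correct factor at strong noise is $\sqrt3$. Theorem 1 gives the upper bound, as a statement about the number of examples. It applies for $\lambda\le0.434$, which includes noise that does not break entanglement. Theorem 2 gives a matching class against all learners who measure one example at a time. Theorem 3 gives a matching class with an efficient quantum learner, against competitors further restricted to single-qubit measurements. Both classes are obtained by the probabilistic method.

Several ingredients come from earlier work. Our estimator is the Pauli classical shadow [10], rescaled for noise as in [11]. Its usual variance bound grows exponentially with the support of the observable, and we prove a comparison that does not depend on the support. That comparison is a second-moment relative of the "completely less noisy" order [12]. Theorem 2 uses the hidden code and dual weight enumerator of [5], with the second-moment method of [3,13]. What we add are blocks that attain $\sqrt3$ and a realization by pure example states. Theorem 3 combines multipartite data hiding [14], a random Pauli sum in the spirit of [15], and Wyner's coset coding [16].

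Section II defines the learners, and Section III treats noiseless examples. Section IV proves the upper bound, Section V constructs the two classes, and Section VI draws the consequences.

## II. Definitions

A *concept* is a function $f:\{0,1\}^n\to\{0,1\}$, and a *class* contains a set of concepts for each $n$. A query to the quantum example oracle returns
$$|\psi_f\rangle=2^{-n/2}\sum_x|x,f(x)\rangle .$$
At *visibility* $\lambda$, each output qubit passes through
$$\Lambda_\lambda(\rho)=\lambda\rho+(1-\lambda)\operatorname{tr}(\rho)\,I/2 .$$
This is the noise of [1] with $\eta=(1-\lambda)/2$, and its strength is known to the learner. We also write $\Lambda_\lambda$ for its tensor powers. It is self-adjoint and multiplies a Pauli string $Q$ of weight $|Q|$ by $\lambda^{|Q|}$.

We distinguish four kinds of learner, each a special case of the one before.

1. A *quantum* learner may measure all its examples jointly.
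2. A *memoryless* learner measures one example at a time and keeps only classical information between examples. Its measurements are otherwise arbitrary and adaptive.
3. A *local* learner is a memoryless learner whose measurement operators are nonnegative combinations of projectors onto products of single-qubit states. This covers adaptive single-qubit measurements within each example, and both learners of [1].
4. A *Pauli* learner measures every qubit in an independent, uniformly random basis $X$, $Y$ or $Z$.

A class is *learnable* if $\operatorname{poly}(n,1/\epsilon,1/\delta)$ examples suffice to output, with probability $1-\delta$, a hypothesis that errs on at most an $\epsilon$ fraction of inputs. Running time is restricted only where we say so. Our lower bounds are for $\epsilon=1/10$ and $\delta=1/3$.

We write $T$ for trace distance and for total variation distance, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For an $N$-qubit state $\pi$ and a set $R$ of qubits,
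$$\sum_{\operatorname{supp}Q\subseteq R}\langle Q\rangle_\pi^2=2^{|R|}\operatorname{tr}\pi_R^2\le2^{|R|}.\tag{1}$$
Placing each qubit in $R$ with probability $\mu^2$ and averaging gives
$$\sum_Q\mu^{2|Q|}\langle Q\rangle_\pi^2\le(1+\mu^2)^N.\tag{2}$$
Any measurement on $N$ qubits can be refined to have elements $2^Np_\pi\pi$, where the $\pi$ are pure states, $p$ is a probability distribution, and $\sum_\pi p_\pi\pi=I/2^N$. For a local learner the $\pi$ are product states.

## III. Learning from noiseless examples

Our first class consists of polynomials of degree at most two over $\mathbb F_2$. Two such polynomials differ on at least a quarter of all inputs. By a union bound, $O(n^2)$ classical examples determine the target with high probability, and Gaussian elimination finds it.

Our second class consists of parities added to one known, efficiently computable function. Subtracting that function leaves ordinary parity learning, which takes $O(n)$ classical examples and polynomial time.

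Thus both classes are classically easy without noise. In both, a hypothesis with error at most $1/10$ identifies the target, so it suffices to prove lower bounds for exact identification.

## IV. Learning without entangled measurements

### A. Reproducing the state

We start with the easy argument. Measuring a qubit in a random Pauli basis and preparing the observed eigenstate implements $\Lambda_{1/3}$. A Pauli learner at visibility $3\lambda$ can therefore simulate, with unlimited classical computation, any quantum learner at visibility $\lambda$. Measuring and re-preparing the qubit cannot do better, since $\Lambda_\lambda$ breaks entanglement only for $\lambda\le1/3$.

A learner does not need the state itself, however. Two moments of each observable are enough.

### B. Reproducing two moments

Set $\kappa(\lambda)=1-\lambda$ for $\lambda>1/3$. For $\lambda\le1/3$, set
$$\kappa(\lambda)=\max\Big\{1-\lambda,\ \ 3\lambda^2+\sqrt{(1-\lambda^2)(1-9\lambda^2)}\Big\}.$$
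Define
$$\mu_+(\lambda)=\lambda\sqrt{3/\kappa(\lambda)}=\sqrt3\,\lambda\,\big(1+\lambda^2+O(\lambda^4)\big).$$
We have $\mu_+(\lambda)\le1$ exactly when $\lambda\le(\sqrt{13}-1)/6\approx0.434$.

**Theorem 1.** *Let $0<\lambda<1$ and $\mu_+(\lambda)\le\mu\le1$. Suppose a quantum learner outputs a hypothesis $h$ from $t$ examples at visibility $\lambda$. Then some Pauli learner outputs a hypothesis $h'$ from $t$ examples at visibility $\mu$ such that, for all $f$ and $x$,*
$$\Pr[h'(x)\ne f(x)]\le4\Pr[h(x)\ne f(x)].$$
*In particular, every class learnable by a quantum learner at visibility $\lambda$ is learnable by a Pauli learner at visibility $\mu$.*

The theorem rests on an inequality for arbitrary states.

**Lemma 1.** *Let $\lambda,\mu$ be as in Theorem 1, and let $O$ be Hermitian on $N$ qubits. There is a real function $\hat o$ of the bases and outcomes of random Pauli measurements such that, when they are applied to $\Lambda_\mu(\rho)$ for any state $\rho$,*
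$$\mathbb E\,\hat o=\operatorname{tr}[O\Lambda_\lambda(\rho)],\qquad\mathbb E\,\hat o^2\le\operatorname{tr}[O^2\Lambda_\lambda(\rho)].$$

*Proof.* Let $\sigma_0=I$ and $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$. Absorbing the noise into the measurement, basis $b$ and outcome $s=\pm1$ correspond to the operator $E_{b,s}=(I+\mu s\sigma_b)/6$. Define $e_0(b,s)=1$ and $e_i(b,s)=(3\lambda/\mu)\,s\,\delta_{ib}$ for $i\ge1$. Put $\kappa_0=3\lambda^2/\mu^2$, so that $3\lambda^2\le\kappa_0\le\kappa(\lambda)$. For $i,j\ge1$,
$$\sum_{b,s}e_iE_{b,s}=\lambda\sigma_i,\qquad\sum_{b,s}e_ie_jE_{b,s}=\kappa_0\delta_{ij}I.$$
Expand $O=\sum_po_p\,\sigma_{p_1}\otimes\cdots\otimes\sigma_{p_N}$ with real coefficients, and set $\hat o=\sum_po_p\prod_le_{p_l}(b_l,s_l)$. The first identity gives the required mean.

For the second moment, define three $4\times4$ block matrices with $2\times2$ blocks:
$$M^0_{ij}=\sum_{b,s}e_ie_jE_{b,s},\qquad M^+_{ij}=\Lambda_\lambda(\sigma_i\sigma_j),\qquad M^-_{ij}=\Lambda_\lambda(\sigma_j\sigma_i).$$
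The functional $\Phi(W)=\sum_{p,q}o_po_q\operatorname{tr}(\rho W_{pq})$ is nonnegative on positive semidefinite block matrices. Moreover,
$$\Phi\big((M^0)^{\otimes N}\big)=\mathbb E\,\hat o^2,\qquad\Phi\big((M^\pm)^{\otimes N}\big)=\operatorname{tr}[O^2\Lambda_\lambda(\rho)],\tag{3}$$
where the two signs agree on exchanging $p$ and $q$.

Let $V=(\sigma_1\ \sigma_2\ \sigma_3)$, a $2\times6$ matrix, and $S=V^\dagger V$. Since $VV^\dagger=3I$, the eigenvalues of $S$ are 0 and 3. Multiplying out, for $*\in\{0,+,-\}$,
$$M^*=\begin{pmatrix}I&0\\\lambda V^\dagger&I\end{pmatrix}\begin{pmatrix}I&0\\0&b^*(S)\end{pmatrix}\begin{pmatrix}I&\lambda V\\0&I\end{pmatrix},$$
where
$$b^0(S)=\kappa_0-\lambda^2S,\qquad b^\pm(S)=1\pm\lambda(S-1)-\lambda^2S.$$
The outer factors are the same in all three cases, and the middle factors commute. Apart from their common eigenvalue 1, the middle factors have these eigenvalues:

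| | $b^0$ | $b^+$ | $b^-$ |
|---|---|---|---|
| $S=0$ | $\kappa_0$ | $1-\lambda$ | $1+\lambda$ |
| $S=3$ | $\kappa_0-3\lambda^2$ | $(1-\lambda)(1+3\lambda)$ | $(1+\lambda)(1-3\lambda)$ |

If $\kappa_0\le1-\lambda$, then $0\le b^0\le b^+$ in both rows. Hence $(M^0)^{\otimes N}\le(M^+)^{\otimes N}$.

Otherwise $\lambda\le1/3$ and $\kappa_0\le3\lambda^2+\sqrt{(1-\lambda^2)(1-9\lambda^2)}$. This says that $b^0\le\sqrt{b^+b^-}$ in the second row. The same holds in the first row, because
$$\sqrt{1-\lambda^2}\,\big(1-\sqrt{1-9\lambda^2}\big)\ge\sqrt{8/9}\cdot\tfrac92\lambda^2\ge3\lambda^2.$$
All entries of the table are now nonnegative. The arithmetic–geometric mean inequality, applied to products of $N$ eigenvalues, gives
$$(M^0)^{\otimes N}\le\tfrac12\big[(M^+)^{\otimes N}+(M^-)^{\otimes N}\big].$$
In either case, (3) completes the proof. ∎

*Proof of Theorem 1.* The quantum learner is a measurement $\{E_h\}$ on $t(n+1)$ qubits. For each $x$, apply Lemma 1 to $O_x=\sum_h(-1)^{h(x)}E_h$, which satisfies $O_x^2\le I$. Use the same measurement record for every $x$, and let $(-1)^{h'(x)}$ be the sign of $\hat o_x$, breaking ties arbitrarily. An error requires $|\hat o_x-(-1)^{f(x)}|\ge1$. Its probability is therefore at most
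$$\mathbb E\big(\hat o_x-(-1)^{f(x)}\big)^2\le2-2(-1)^{f(x)}\,\mathbb E\,\hat o_x=4\Pr[h(x)\ne f(x)].$$
For learnability, run the quantum learner with both parameters equal to $\epsilon\delta/8$. The expected error of $h'$ is then at most $\epsilon\delta$, and Markov's inequality applies. ∎

## V. Learning with entangled measurements

Throughout this section, fix $0<\lambda<1$ and $0<\mu<\min(1,\sqrt3\lambda)$, and take $n$ sufficiently large. Implied constants may depend on $\lambda$ and $\mu$ unless stated otherwise.

### A. Common ingredients

For a Boolean function $F$ on $N\le n/2$ bits, let $|F\rangle=2^{-N/2}\sum_x(-1)^{F(x)}|x\rangle$ be its *phase state*, and let $\phi_F=|F\rangle\langle F|$. Our concepts have the form
$$f(x)=F(x_1,\dots,x_N)+x_{N+1}+\dots+x_n\pmod 2.\tag{4}$$
Call the last $n-N$ input qubits and the result qubit *flags*, and let $n'=n-N+1$. Then
$$|\psi_f\rangle=\frac{|+\rangle^{\otimes N}|+\rangle^{\otimes n'}+|F\rangle|-\rangle^{\otimes n'}}{\sqrt2}.\tag{5}$$

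**Lemma 2.** *Let $F$ be uniform in a set of $M$ functions, and let $\omega$ be a fixed $N$-qubit state. Suppose that for every measurement, the outcome distributions on $\Lambda_\mu(\phi_F)$ and $\omega$ have distance at most $\Delta$ on average over $F$. Then a memoryless learner identifies the concept (4) from $t$ examples at visibility $\mu$ with average probability at most $1/M+t(\Delta+\mu^{n/2})$. If the assumption holds for measurements with product elements, the conclusion holds for local learners.*

*Proof.* Since $\Lambda_\mu(|-\rangle\langle+|)=\mu|-\rangle\langle+|$, the cross terms of (5) have total trace norm at most $\mu^{n'}$ after noise. Delete them and replace $\Lambda_\mu(\phi_F)$ by $\omega$. This gives a state $\omega'$ independent of $F$. Adjoining the noisy flag state and measuring is a measurement on the first $N$ qubits, and it has product elements if the original does. So each allowed measurement distinguishes an example from $\omega'$ with average distance at most $\Delta+\mu^{n/2}$.

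Now replace the examples by $\omega'$ one at a time, starting from the first. At each step the learner's earlier data, and hence its choice of measurement, are independent of $F$. Each replacement therefore changes the average success probability by at most $\Delta+\mu^{n/2}$. After all replacements it is at most $1/M$. ∎

Both constructions use $m=\Theta(n)$ blocks of $2w$ qubits, where $w$ is a large constant. On a block, consider the Pauli strings of weight $w$ with an odd number of $X$'s and an even number of $Y$'s. There are $\binom{2w}{w}(3^w-(-1)^w)/4$ of them. Let $\mathcal P$ contain at least half of these, with $L=|\mathcal P|$ a power of two. Using $\binom{2w}w\ge4^w/(2w+1)$, we get
$$\gamma:=4^w/L\le36w\,3^{-w}.\tag{6}$$
This estimate is the source of the factor $\sqrt3$.

An element of $\pm\mathcal P$ has the form $(-1)^eX^uZ^v$ with $|u|$ odd and $u\cdot v=0$ modulo 2. It fixes $|F\rangle$ exactly when
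$$F(x+u)+F(x)=v\cdot x+e\quad\text{for all }x.\tag{7}$$

Finally, a binary symmetric channel of *bias* $\alpha$ flips each bit with probability $(1-\alpha)/2$. Its capacity is at least $\alpha^2/(2\ln2)$ bits. Given a constant $\alpha$, we set $k=\lfloor\alpha^2m/4\rfloor$ and use a linear code $B\subseteq\mathbb F_2^m$ of dimension $2k$, whose rate is below capacity. By Elias's theorem [17], a uniformly random such code has maximal decoding error $o(1)$ with probability $1-o(1)$. By Forney's theorem [18], some such code achieves error $o(1)$ with polynomial-time decoding. We will use the estimate
$$2^{-k}(1+\beta^2)^m=2^{-\Omega(m)}\qquad\text{whenever }\beta^2\le\alpha^2/10.\tag{8}$$

### B. Quadratic functions

**Theorem 2.** *There is a class of polynomials of degree at most two that a quantum learner identifies, with probability $1-\delta$, from $O(n+\log(1/\delta))$ examples at visibility $\lambda$. The constant in this bound is absolute. Every memoryless learner needs $2^{\Omega(n)}$ examples at visibility $\mu$.*

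*Proof.* Put $\alpha=\lambda^w$ and $\beta^2=\gamma\mu^{2w}$. Since $\mu^2<3\lambda^2$ and $\mu<1$, by (6) we can fix $w\ge2$ such that
$$\beta^2\le\frac{\alpha^2}{10},\qquad\Big(\frac{1+\mu^2}2\Big)^{2w}\le\frac14.\tag{9}$$
Let $m=\lfloor n/(4w)\rfloor$ and $N=2wm$.

**The ensemble.** Let $C$ be a uniformly random $k$-dimensional subspace of $B$. If $B$ is also uniformly random, each $y\ne0$ lies in $C^\perp$ with probability at most $2^{-k}$. By Markov's inequality and Elias's theorem, we can fix $B$ with maximal decoding error at most $1/20$ at bias $\alpha$, and with
$$\mathbb E_C\sum_{0\ne y\in C^\perp}\beta^{2|y|}\le2\cdot2^{-k}(1+\beta^2)^m.\tag{10}$$

Independently of $C$, choose independent uniform *keys* $P_j=(-1)^{e_j}X^{u_j}Z^{v_j}\in\pm\mathcal P$, one on each block. For $y\in\mathbb F_2^m$, write $P_y=\prod_jP_j^{y_j}$ and $u_y=\sum_jy_ju_j$. The map $y\mapsto u_y$ is injective. Let $U=\{u_y:y\in C^\perp\}$.

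Choose $F$ uniformly among polynomials of degree at most two that satisfy $P_y|F\rangle=|F\rangle$ for all $y\in C^\perp$. Such polynomials exist. If $i_j$ is a position where $u_j$ equals 1, then
$$F_0(x)=\sum_jx_{i_j}(v_j\cdot x+e_j)$$
satisfies (7) for every key. Thus $F=F_0+q$, where $q$ is a uniform polynomial of degree at most two on $\mathbb F_2^N/U$.

The quantity $|\langle F|X^uZ^v|F\rangle|$ is 1 if the affine function $F(x+u)+F(x)$ has linear part $v$, and is 0 otherwise. For $u\in U$, the only strings with nonzero expectation are therefore the $P_y$ with $y\in C^\perp$, up to phase. For $u\notin U$, take $u$ as a basis vector of the quotient. The linear part of $q(x+u)+q(x)$ is then uniform over the linear forms in the other coordinates, of which there are at least $N-m-1$. So, given $C$ and the keys,
$$\Pr\big[\langle F|X^uZ^v|F\rangle\ne0\big]\le2^{m+1-N}\qquad(u\notin U).\tag{11}$$

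Call the draw *generic* if $\langle F|P_y|F\rangle=0$ for all $y\notin C^\perp$. By (11), this fails with probability at most $2^{2m+1-N}\le1/2$. Our ensemble is the draw conditioned on being generic. The conditioning at most doubles any nonnegative expectation.

Conjugation by a Pauli operator permutes the quadratic phase states, changes only the signs of the keys, and preserves genericity. The distribution of $\phi_F$ is therefore Pauli invariant.

Our class is obtained from $M=2^{6N}$ independent draws from this ensemble, through (4). We show that it has both required properties with positive probability.

**The memoryless learner.** Let $W_F=\Lambda_\mu(\phi_F)-I/2^N$. By Pauli invariance, distinct Pauli coefficients of $\phi_F$ have products of mean zero. For any pure state $\pi$, we get
$$\begin{aligned}
4^N\,\mathbb E\,(\operatorname{tr}\pi W_F)^2&=\sum_{Q\ne I}\mu^{2|Q|}\langle Q\rangle_\pi^2\;\mathbb E\langle Q\rangle_{\phi_F}^2\\
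&\le2\,\mathbb E_C\sum_{0\ne y\in C^\perp}\mu^{2w|y|}\,\mathbb E_{\rm keys}\langle P_y\rangle_\pi^2\;+\;2^{m+2-N}(1+\mu^2)^N.
\end{aligned}$$
The expectations in the second line are unconditioned, and its last term comes from (11) and (2).

Applying (1) to the blocks in the support of $y$ gives $\mathbb E_{\rm keys}\langle P_y\rangle_\pi^2\le\gamma^{|y|}$. The first term is thus $2^{-\Omega(m)}$ by (10) and (8). The second is at most $2^{2-m}$ by (9).

To pass from the ensemble to the class, note that $\|W_F\otimes W_F\|_2\le1$. The average of $W_F\otimes W_F$ over $M$ draws has mean squared Hilbert–Schmidt distance at most $1/M$ from its expectation. With probability at least $3/4$, that distance is at most $2/\sqrt M$. In that event, simultaneously for all $\pi$, the class average of $4^N(\operatorname{tr}\pi W_F)^2$ exceeds the ensemble average by at most $2^{1-N}$.

For any measurement $\{2^Np_\pi\pi\}$, Cauchy–Schwarz now gives
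$$\mathbb E_{F\in\text{class}}\sum_\pi p_\pi\,2^N|\operatorname{tr}\pi W_F|\le2^{-\Omega(n)}.$$
The draws will be shown to be distinct, so Lemma 2 with $\omega=I/2^N$ gives the lower bound.

**The quantum learner.** For a generic draw, measuring its keys on $|F\rangle$ gives a string $z$ with $\mathbb E(-1)^{y\cdot z}=\mathbf 1[y\in C^\perp]$. Thus $z$ is uniform in $C$. Noise multiplies these Fourier coefficients by $\lambda^{w|y|}$, which amounts to sending $z$ through the channel of bias $\alpha$. Decoding in $B$ yields a distribution within $1/20$ of uniform on $C$.

Fix another function $F'$, and suppose $T(\Lambda_\lambda(\phi_F),\Lambda_\lambda(\phi_{F'}))\le1/10$. The same measurement and decoder, applied to $\Lambda_\lambda(\phi_{F'})$, then give a distribution within $3/20$ of uniform on $C$. That distribution depends only on $F'$ and the keys. Uniform distributions on distinct $k$-dimensional subspaces have distance at least $1/2$, so at most one $C$ is compatible with it.

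There are at least $2^{k^2}$ choices for $C$, and before conditioning $C$ is independent of the keys. Two independent draws are therefore this close with probability at most $2^{1-k^2}$. Since $k=\Omega(n)$, a union bound over $M^2$ pairs shows that all pairs have distance greater than $1/10$, with probability $1-o(1)$.

Discarding the flags in (5) leaves an equal mixture of $\phi_F$ and a fixed state. So the noisy examples of distinct concepts have distance at least $1/20$, and root fidelity at most $\sqrt{1-1/400}$.

Barnum and Knill [19] show that $M$ equally likely states $\rho_i$ can be identified with average error at most $M^{-1}\sum_{i\ne j}\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1$. With $t$ examples, the error for every concept is consequently at most $M^2(1-1/400)^{t/2}$. This is below $\delta$ for some $t=O(n+\log(1/\delta))$. ∎

### C. Parity functions

The preceding learner is not known to be computationally efficient. Against local learners, we can attain the same margin efficiently, with a class much closer to that of [1].

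**Theorem 3.** *There are a function $g$ with a polynomial-size circuit and a subspace $\mathcal A\subseteq\mathbb F_2^n$ such that the class $\{g(x)+a\cdot x:a\in\mathcal A\}$ has the following properties. Given a polynomial-size description of the construction, a quantum learner identifies the concept in polynomial time from two examples at visibility $\lambda$, with probability at least $3/4-o(1)$. Each of its measurements acts on $O(1)$ qubits. Every local learner needs $2^{\Omega(n)}$ examples at visibility $\mu$.*

*Proof.* Fix $\nu$ with $\mu<\nu<\min(1,\sqrt3\lambda)$. Choose a finite set $\mathcal V$ of pure qubit states whose Bloch vectors have a convex hull containing the ball of radius $\mu/\nu$. For every product state $\pi$, the state $\Lambda_\mu(\pi)$ is then a convex combination of states $\Lambda_\nu(\pi')$, with $\pi'$ a product of members of $\mathcal V$.

**One block.** Choose independent uniform signs $\varepsilon_P$ and set
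$$H=\frac1L\sum_{P\in\mathcal P}\varepsilon_PP.$$
Write $\overline{\operatorname{tr}}$ for the normalized trace. We have $\overline{\operatorname{tr}}H^2=1/L$ and $\mathbb E\,\overline{\operatorname{tr}}H^4\le3/L^2$, since only terms with paired signs survive. With probability at least $2/3$, we get $\overline{\operatorname{tr}}H^4\le9/L^2$. Hölder's inequality then gives $\overline{\operatorname{tr}}|H|\ge1/(3\sqrt L)$.

For a fixed state $\pi'$, (1) and Hoeffding's inequality give
$$\Pr\Big[|\langle H\rangle_{\pi'}|>w\sqrt{\gamma/L}\Big]\le2e^{-w^2/2}.$$
Take a union bound over the $|\mathcal V|^{2w}$ product states $\pi'$. For large $w$, we can fix $H$ such that
$$\alpha:=\lambda^w\,\overline{\operatorname{tr}}|H|\ge\frac{\lambda^w}{3\sqrt L},\qquad|\operatorname{tr}\pi\Lambda_\mu(H)|\le\beta:=w\nu^w\sqrt{\gamma/L}\tag{12}$$
for every product state $\pi$. Since $\nu^2<3\lambda^2$, (6) lets us also require $\beta^2\le\alpha^2/10$.

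For $z\in\mathbb F_2^m$, define a state on $N_1=2wm$ qubits by
$$\tau_z=\bigotimes_{j=1}^m\frac{I+(-1)^{z_j}H}{4^w}.$$
A set in the subscript will denote the uniform mixture over that set. Let $\bar z$ repeat each bit of $z$ across its block. Because $Z^{\otimes2w}$ anticommutes with $H$, we have $\tau_z=Z^{\bar z}\tau_0Z^{\bar z}$.

**Many blocks.** Take $B$ efficiently decodable at bias $\alpha$, and let $C\subset B$ have dimension $k$. For $a\in B$, let $D_a$ be the output distribution of the channel of bias $\beta$ on a uniform element of $a+C$. Let $D$ be its output distribution on a uniform element of $B$. Cauchy–Schwarz and Parseval give
$$\|D_a-D\|_1^2\le\sum_{y\in C^\perp\setminus B^\perp}\beta^{2|y|}.$$
For uniformly random $C$, the right side has expectation at most $2^{-k}(1+\beta^2)^m$. By (8), we can fix $C$ so that $T(D_a,D)\le2^{-\Omega(m)}$ for all $a\in B$. Let $A$ be a linear complement of $C$ in $B$.

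**A Boolean function.** We next imitate $\tau_{a+C}$ by a single phase state. On one block, choose $P\in\mathcal P$ uniformly, and then a uniform Boolean function satisfying (7) for $\varepsilon_PP$. Its values on different pairs $\{x,x+u\}$ are independent and unbiased, so its average phase state, given $P$, is $(I+\varepsilon_PP)/4^w$.

Do this independently on every block and add the resulting functions. Then add $\bar c\cdot x$ for a uniform $c\in C$, and a uniform constant bit. This defines an efficiently computable function $G_s$, with a uniform seed $s$ of $O(m)$ bits, whose average phase state is $\tau_C$.

Put $\theta=\sqrt{(1+\nu^2)/2}<1$. Let $K$ be a constant multiple of $m$ that is at least $N_1$, is at least the seed length, and satisfies $\theta^{K/2}\le4^{-N_1}$. Assign a seed $s(r)$ to each address $r\in\{0,1\}^K$, and let $G(r,x)=G_{s(r)}(x)$. For a density matrix $\varrho$ on the address qubits, define
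$$Y(\varrho,x,x')=\sum_{r,r'}\varrho_{r'r}(-1)^{G(r,x)+G(r',x')}-2^{N_1}\langle x|\tau_C|x'\rangle .$$

Suppose first that the seeds are independent. For each fixed even $\ell$,
$$\mathbb E|Y|^\ell\le c_\ell\|\varrho\|_2^\ell,\tag{13}$$
with $c_\ell$ depending only on $\ell$. To see this, split $Y$ in two. The terms with $r=r'$, together with the subtracted constant, form a centered sum of independent terms bounded by $2\varrho_{rr}$. Hoeffding's inequality bounds its moments. For the terms with $r\ne r'$, condition on everything except the constant bits. These terms form a quadratic polynomial in independent signs, with second moment at most $2\|\varrho\|_2^2$. Bonami's inequality [20] bounds the $L^\ell$ norm of such a real polynomial by $\ell-1$ times its $L^2$ norm. Applying it to the real and imaginary parts proves (13).

Every term in the expansion of $|Y|^\ell$ involves at most $2\ell$ seeds. So (13) also holds when $s(r)$ is the truncated value of a random polynomial of degree less than $2\ell$ over $\mathbb F_{2^K}$, since these values are $2\ell$-wise independent. This choice gives $G$ a polynomial-size circuit.

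For $\varrho=\Lambda_\nu(\pi')$ with $\pi'$ a pure product state, $\|\varrho\|_2=\theta^K$. Hence $\Pr[|Y|>\theta^{K/2}]\le c_\ell\theta^{\ell K/2}$. There are at most $(4|\mathcal V|)^K$ triples $(\pi',x,x')$ with $\pi'$ a product from $\mathcal V$. Choose $\ell$ with $4|\mathcal V|\theta^{\ell/2}<1$. By a union bound and convexity, we can fix $G$ such that
$$|Y(\varrho,x,x')|\le4^{-N_1}\tag{14}$$
for all $x,x'$ and all $\varrho=\Lambda_\mu(\pi)$ with $\pi$ a product state. By averaging, (14) also holds for $\varrho=I/2^K$.

For $a\in A$, put $F_a(r,x)=G(r,x)+\bar a\cdot x$. These functions have $N=K+N_1$ inputs, and we take $m$ maximal with $N\le n/2$. Through (4), they define a class of the stated form with $2^k$ concepts.

**The local learner.** A density matrix on $N_1$ qubits has entries whose moduli sum to at most $2^{N_1}$. So (14) implies, for every product state $\pi$ on $N$ qubits,
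$$2^N\Big|\operatorname{tr}\Big[\pi\,\Lambda_\mu\big(\phi_{F_a}-2^{-K}I\otimes\tau_{a+C}\big)\Big]\Big|\le2^{-N_1}.\tag{15}$$

Consider a measurement $\{2^Np_\pi\pi\}$ with product elements. Let $\pi_j$ be the factor of $\pi$ on block $j$, and put $h_j=\operatorname{tr}\pi_j\Lambda_\mu(H)$. By (12), there is a product distribution $q_\pi$ on strings $z'\in\mathbb F_2^m$ with $\mathbb E(-1)^{z'_j}=h_j/\beta$. Then
$$2^N\operatorname{tr}\big[\pi\,\Lambda_\mu(2^{-K}I\otimes\tau_z)\big]=\prod_j\big(1+(-1)^{z_j}h_j\big)=\mathbb E_{z'\sim q_\pi}\prod_j\big(1+\beta(-1)^{z_j+z'_j}\big).$$
Averaged over $z\in a+C$, this is $2^m\,\mathbb E_{q_\pi}D_a(z')$. Averaged over $z\in B$, it is $2^m\,\mathbb E_{q_\pi}D(z')$.

The mixture $\sum_\pi p_\pi q_\pi$ is uniform: its nontrivial Fourier coefficients vanish because $\sum_\pi p_\pi\pi=I/2^N$ and $\operatorname{tr}H=0$. The two outcome distributions therefore have distance at most
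$$\tfrac12\sum_\pi p_\pi\,2^m\,\mathbb E_{q_\pi}|D_a(z')-D(z')|=T(D_a,D).$$
Together with (15), this verifies the assumption of Lemma 2 for $\omega=2^{-K}I\otimes\Lambda_\mu(\tau_B)$ and $\Delta=2^{-\Omega(n)}$. The lower bound follows.

**The quantum learner.** Measure the flags of both examples in the Hadamard basis. The cross terms of (5) do not contribute, and a majority vote identifies the branch with exponentially small error. With probability $3/4-o(1)$, this yields a copy of $\Lambda_\lambda(\phi_{F_a})$.

Discard the address qubits. By (14) with $\varrho=I/2^K$, the remaining state is within distance $2^{-N_1}$ of $\Lambda_\lambda(\tau_{a+C})$. On each block, apply the measurement $(I\pm\operatorname{sgn}H)/2$. Since $H$ is conjugate to $-H$, we have $\operatorname{tr}\operatorname{sgn}H=0$. On $\Lambda_\lambda(\tau_z)$, these measurements therefore return $z$ through the channel of bias $\alpha$. Decoding in $B$ recovers an element of $a+C$, and reducing modulo $C$ gives $a$. ∎

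## VI. Conclusion

Let $\mu^*(\lambda)$ be the infimum of the visibilities at which a Pauli learner can learn every class that a quantum learner can learn at visibility $\lambda$. We have shown that
$$\sqrt3\,\lambda\le\mu^*(\lambda)\le\mu_+(\lambda)\qquad\text{for }0<\lambda\le\frac{\sqrt{13}-1}6 .$$
Hence $\mu^*(\lambda)/\lambda\to\sqrt3$ as $\lambda\to0$. At $\lambda=0.1$, for instance, $\mu^*$ lies between $0.1732$ and $0.1751$, whereas measuring and re-preparing gives $0.3$. The same bounds hold with local or memoryless learners in place of Pauli learners. To leading order, adaptivity and entangled measurements within an example do not reduce the worst-case margin.

We can now return to the phenomenon of [1]. Suppose a class defeats memoryless learners at every fixed rate $\eta>0$. By Theorem 1, it also defeats quantum learners at every rate
$$\eta>\frac{7-\sqrt{13}}{12}\approx0.283 .$$
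On the other hand, there is such a class that is classically easy without noise and that a quantum learner identifies from $O(n)$ examples at
$$\eta=\frac{1-1/\sqrt3}2\approx0.211 .$$
To obtain it, apply Theorem 2 with $\lambda=1/\sqrt3$ and $\mu_i=1-1/i$ for $i\ge2$. Use the $i$th class for $n_i\le n<n_{i+1}$, where the increasing sequence $n_i$ is chosen so that the $i$th lower bound exceeds $2^{\sqrt n}$ from $n_i$ on. A learner can always add noise, so hardness at $\mu_i$ implies hardness at every lower visibility.

Our bounds agree only in the limit of strong noise. We have not determined $\mu^*(\lambda)$ exactly at any fixed $\lambda$, or the critical rate between $0.211$ and $0.283$. We also do not know whether the full margin over memoryless learners can be achieved in polynomial time.
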